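# On the Limits of Linear Discriminant Analysis under Unequal Class Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear discriminant analysis is strongly consistent for equally likely homoscedastic elliptical classes with a decreasing generator and finite second moments. No linear method extends this result to arbitrary priors. For every $\varepsilon>0$ the same model contains a problem, with many classes, high dimension and very unequal priors, whose Bayes error is below $\varepsilon$ while every rule with convex regions has error above $1-\varepsilon$. If $\rho$ is the ratio of the extreme priors, the supremum of the ratio of Bayes accuracy to best linear accuracy, over all dimensions and numbers of classes, is exactly $1+\log\rho$. In dimension at least two, the continuous positive densities whose translates always have a linear Bayes rule are also determined. They are elliptical and, for unequal priors, their generator is normal up to a periodic factor. Normality is forced precisely when two nonzero log prior ratios are incommensurable.

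*AMS subject classification:* 62H30, 62H05, 52A10.

*Key words and phrases:* Bayes error, class imbalance, elliptical distributions, linear rules, characterization of normality.

## 1. INTRODUCTION

An individual with feature vector $x\in\mathbb R^p$ belongs to one of $k\ge2$ classes. Its label $\mathbf g$ equals $i$ with prior probability $\pi_i$, and then $x$ has density $f_i$. The classes are numbered so that $\pi_1\ge\dots\ge\pi_k>0$, and $\rho=\pi_1/\pi_k$ measures their imbalance. A rule $r$ is a partition of $\mathbb R^p$ into regions $R_1,\dots,R_k$. Its probability of error and the Bayes error are

$$L[r]=1-\sum_{i=1}^k\pi_i\int_{R_i}f_i,\qquad L^*=1-\int\max_i\pi_if_i. \tag{1}$$

The number $1-L[r]$ is the *accuracy* of $r$. A rule fitted to $n$ training observations has a random error $L_n$, and is strongly consistent if $L_n\to L^*$ almost surely.

Call a rule *linear* if all its regions are convex, possibly empty. This covers linear discriminant analysis (*LDA*), its reduced rank versions, multinomial logistic regression, and any other rule that maximizes $k$ affine scores with ties broken by index. Let $L^{\rm lin}$ be the infimum of $L[r]$ over linear rules. However a linear rule is fitted,

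$$L_n\ge L^{\rm lin}\ge L^*\quad\text{for every sample.} \tag{2}$$

Velilla and Hernández (2002, theorem 1) prove that *LDA* is strongly consistent throughout a large elliptical model when the priors are equal. They note that this may fail for other priors, and treat that case only for normal classes. The purpose of this paper is to find how far their theorem can be extended. The answers concern $L^{\rm lin}$, so by (2) they apply to all linear methods at once.

Section 2 describes the model and earlier work. Section 3 shows that, within the elliptical model, $L^{\rm lin}-L^*$ can be arbitrarily close to one, and gives sharp bounds in terms of the priors. Section 4 identifies, for $p\ge2$, all continuous positive densities for which $L^{\rm lin}=L^*$ whatever the centroids. Section 5 contains final comments, and section 6 proves two geometric propositions.

## 2. BACKGROUND AND MOTIVATION

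Throughout, the classes follow a location model

$$f_i(x)=f(x-\mu_i),\qquad i=1,\dots,k, \tag{3}$$

with distinct centroids $\mu_i$. Let $\mathcal E$ be the family of densities $f(x)=|\Sigma|^{-1/2}g(x^\top\Sigma^{-1}x)$ with finite second moments, where $\Sigma$ is positive definite (p.d.) and the generator $g$ is continuous, positive and strictly decreasing. These are the assumptions of Velilla and Hernández (2002). With class sizes $n_i$, class means $\bar x_i$ and pooled dispersion matrix $\widehat\Sigma$, the *LDA* rule minimizes

$$(x-\bar x_i)^\top\widehat\Sigma^{-1}(x-\bar x_i)-2\log(n_i/n). \tag{4}$$

The last term can be omitted when the priors are equal.

Optimality of Fisher's rule for equally likely elliptical classes is classical, and it underlies high dimensional consistency results such as those of Cai and Liu (2011, sec. 4). In the converse direction, Jacobovic and Kella (2021) show that a positive density is normal if $f(x+y)/f(x)$ is convex in $x$ for every $y$. Zabolotnii (2026, proposition 2) shows that, for $p\ge2$, distinct centroids and a common analytic generator, the log odds are affine in the two squared Mahalanobis distances only in the normal case.

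These converse results constrain the whole likelihood ratio. A Bayes rule uses only one of its level sets, and section 4 exhibits analytic nonnormal densities for which that level set is always a hyperplane, even with unequal priors. Nor do these results measure how much is lost by using a linear rule.

For equal priors, section 4 is close to known characterizations of ellipsoids, by flat bisectors (Day 1947) and, in dimension at least three, by flat intersections of translated boundaries (Goodey 1983; see also Soltan 2015). The proof given here assumes neither convexity nor symmetry and includes the plane. It uses the classical device of identifying an ellipsoid through its affine reflections.

Two elementary facts will be needed. First, any two nonempty regions of a linear rule are separated by a hyperplane. Off these hyperplanes, the class assigned to $x$ is determined by the sides on which $x$ lies. A linear rule is thus almost everywhere a function of at most $k(k-1)/2$ linear forms. Second, with $\pi_{k+1}=0$,

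$$\max_i\pi_if_i\le\sum_{j=1}^k(\pi_j-\pi_{j+1})\max_{i\le j}f_i, \tag{5}$$

because $\pi_i=\sum_{j\ge i}(\pi_j-\pi_{j+1})$. Equality holds if $f$ takes only one nonzero value.

## 3. LOWER BOUNDS FOR LINEAR RULES

### 3.1 Comparison with a normal problem

Fix priors and centroids $\mu_i\in\mathbb R^d$. Let $\phi_i$ be the $N_d(\mu_i,I)$ density, and define

$$A=\int\max_i\pi_i\phi_i,\qquad B=\sum_{j=1}^k(\pi_j-\pi_{j+1})\int\max_{i\le j}\phi_i. \tag{6}$$

For $p\ge d$, regard $\mathbb R^d$ as a coordinate subspace of $\mathbb R^p$ and take

$$f(x)=\frac{c_p}{1+\exp[\gamma_p(\|x\|^2-p)]}. \tag{7}$$

Here $\gamma_p>0$ is chosen so large that $f$ is within $1/p$, in $L_1$, of the uniform density on the ball of radius $\sqrt p$. The density (7) belongs to $\mathcal E$ and is analytic and log-concave. The next result rests on the familiar near normality of projections of a high dimensional sphere or ball (see Diaconis and Freedman 1987).

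**Proposition 1** *Under (3) and (7), as $p\to\infty$: i) $1-L^*\to B$; ii) for each fixed $m$, the accuracy of a rule that depends on at most $m$ linear forms is at most $A+o(1)$, uniformly over such rules. In particular, $1-L^{\rm lin}\le A+o(1)$.*

**Proof.** Replacing $f$ by the uniform density changes the error of any rule by at most $1/p$, so assume $f$ uniform. Its projection on any subspace of fixed dimension $s$ has density proportional to $(1-\|z\|^2/p)_+^{(p-s)/2}$. By dominated convergence this tends in $L_1$ to the standard normal density.

A rule as in *ii)* is a function of the projection on a subspace of dimension $d+m$ containing $\mathbb R^d$. Its accuracy is therefore at most the Bayes accuracy for the classes $N_{d+m}(\mu_i,I)$, which is $A$, plus an $o(1)$ term that does not depend on the subspace.

For *i)*, equality holds in (5). Also, $\int\max_{i\le j}f_i$ is the sum over $i\le j$ of the probability that, for an observation from class $i$, the nearest of $\mu_1,\dots,\mu_j$ is $\mu_i$. These events depend only on the first $d$ coordinates, so the integral tends to $\int\max_{i\le j}\phi_i$. ■

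Summation by parts gives $B=\sum_j\pi_j\int(\phi_j-\max_{i<j}\phi_i)_+$, an empty maximum being zero. Hence, if $(z,\mathbf g)$ is drawn from the normal problem and $\beta>0$,

$$B\ge(1-e^{-\beta})\,P\big[\phi_i(z)\le e^{-\beta}\phi_{\mathbf g}(z)\text{ for all }i\ne\mathbf g\text{ with }\pi_i\ge\pi_{\mathbf g}\big]. \tag{8}$$

In $A$, the true class loses to any competitor with a larger product of prior and likelihood. In (8), it loses only to a competitor that does well on both counts separately.

### 3.2 A problem in which every linear rule fails

**Theorem 1** *For every $\varepsilon\in(0,1)$ there are integers $k$ and $d$, priors, and centroids in $\mathbb R^d$ such that, under (3) and (7) and for all large $p$,*

$$L^*<\varepsilon,\qquad L^{\rm lin}>1-\varepsilon .$$

*Moreover, for each fixed $m$ and all large $p$, every rule that depends on at most $m$ linear forms has error above $1-\varepsilon$.*

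**Proof.** By proposition 1 it suffices to arrange $A<\varepsilon$ and $B>1-\varepsilon$. Choose $\beta$ with $e^{-\beta}<\varepsilon/4$. Put $M=\beta+16\beta/\varepsilon$ and $H=M+1$, and choose an integer $J$ with

$$\frac{\exp(2\beta e^{M/2})}{2J}\le\frac\varepsilon4. \tag{9}$$

For a number $C>0$, to be taken large, put

$$\kappa=\frac{e^{-C^2/8}}{\sqrt{2\pi}\,C},\qquad d_j=\Big\lfloor\frac{\beta\cosh(jH/2)}{J\kappa}\Big\rfloor,\qquad d=\sum_{j=1}^Jd_j .$$

The classes are the $k=2^d$ strings $b\in\{0,1\}^d$, with centroids $Cb$. Under the prior the bits are independent and, for each $j$, exactly $d_j$ of them have $P[b_l=1]/P[b_l=0]=e^{-jH}$.

Work in the normal problem. Let $\Lambda_l$ and $X_l$ be the changes in log prior and in log likelihood caused by flipping bit $l$ of the true string, and put $Y_l=\Lambda_l+X_l$. Flipping a set $F$ of bits causes the changes $\Lambda(F)$, $X(F)$ and $Y(F)$ obtained by summing over $F$.

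The pairs $(\Lambda_l,X_l)$ are independent. Each $X_l$ is independent of $\Lambda_l$ and is $N(-C^2/2,C^2)$, with density $\kappa e^{-x/2}e^{-x^2/(2C^2)}$. For a bit in group $j$ and $\lambda=\pm jH$, one has $P[\Lambda_l=\lambda]=e^{-\lambda/2}/[2\cosh(jH/2)]$. Consequently, for each of the $2J$ values $\lambda=\pm jH$,

$$\sum_lP[\Lambda_l=\lambda,\,Y_l\in dy]=\frac{d_j\kappa}{2\cosh(jH/2)}\,e^{-y/2}e^{-(y-\lambda)^2/(2C^2)}\,dy\le\frac{\beta}{2J}\,e^{-y/2}\,dy. \tag{10}$$

As $C\to\infty$, the density on the left converges to the bound on the right.

The Bayes rule of the normal problem is correct, up to a null event, exactly when all $Y_l<0$. Thus $A\le\exp(-\sum_lP[Y_l>0])$, and this bound tends to $e^{-2\beta}$. Fix $C$ so large that $A<\varepsilon$.

To bound $B$, put $S=\sum_l(Y_l)_+$. By (10), $E(S)\le4\beta$, so $P[S>M-\beta]\le\varepsilon/4$. Suppose that $S\le M-\beta$ and that the event in (8) fails. Then some nonempty $F$ has $\Lambda(F)\ge0$ and $X(F)>-\beta$, whence

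$$0\le\Lambda(F)=Y(F)-X(F)<S+\beta<H .$$

Since $\Lambda(F)$ is an integer multiple of $H$, it is zero. Then $Y(F)>-\beta$, and so $Y_l>-\beta-S\ge-M$ for every $l\in F$.

It remains to count the nonempty sets $F$ with $\Lambda(F)=0$ and $Y_l>-M$ for all $l\in F$. By (10), $\sum_lP[\Lambda_l=\lambda,\,Y_l>-M]\le\beta e^{M/2}/J$ for each $\lambda$. At most $(2J)^{r-1}$ sequences $(\lambda_1,\dots,\lambda_r)$ sum to zero. By independence and (9), the expected number of such sets is at most

$$\sum_{r\ge1}\frac{(2J)^{r-1}}{r!}\Big(\frac{\beta e^{M/2}}J\Big)^r\le\frac\varepsilon4 .$$

Now (8) gives $B\ge(1-\varepsilon/4)(1-\varepsilon/2)>1-\varepsilon$. ■

With the same class densities and equal priors, *LDA* is strongly consistent. A change of priors alone therefore takes linear rules from optimal to almost always wrong. Quadratic discriminant analysis is no remedy: the class dispersion matrices coincide, so it has the same limiting error as (4).

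### 3.3 Sharp bounds in terms of the priors

The upper bound in the next theorem is the summation argument used in auction theory to compare total value with the revenue of the best single price (Goldberg, Hartline and Wright 2001). The main point is that it is exact for elliptical classes.

**Theorem 2** *Under (3) with $f\in\mathcal E$,*

$$1-L^*\le(1+\log\rho)(1-L^{\rm lin}). \tag{11}$$

*For every $\rho\ge1$, the factor $1+\log\rho$ is the smallest that is valid for all $p$, $k$, $f\in\mathcal E$, centroids, and priors with $\pi_1/\pi_k=\rho$.*

**Proof.** The rule that picks the nearest of $\mu_1,\dots,\mu_j$ in Mahalanobis distance is linear, and its accuracy is at least $\pi_j\int\max_{i\le j}f_i$. Integrating (5) gives

$$1-L^*\le(1-L^{\rm lin})\sum_{j=1}^k\Big(1-\frac{\pi_{j+1}}{\pi_j}\Big).$$

The last summand is one, and each of the others is at most $\log(\pi_j/\pi_{j+1})$. This proves (11).

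For sharpness, assume $\rho>1$. By proposition 1 it suffices to bring $B/A$ close to $1+\log\rho$. Fix an integer $J$ and put $\eta=(\log\rho)/J$. For $j=0,\dots,J$, let $G_j$ be a translate of $a_j\mathbb Z^d$, where $a_j^2=24(1+j\eta)/d$ and the translates are disjoint.

Let $q_j(z)=\frac12\operatorname{dist}(z,G_j)^2$. For $z$ uniform on a period cell, $q_j(z)$ is a sum of $d$ independent terms with values in $[0,a_j^2/8]$ and mean $a_j^2/24$. It therefore has mean $1+j\eta$ and standard deviation at most $3(1+\log\rho)/\sqrt d$. Hence the average of $|e^{1-q_j}-e^{-j\eta}|$ over a cell is $O(d^{-1/2})$.

Take as centroids all points of $G_0,\dots,G_J$ in $[-T,T]^d$. Give those of $G_j$ the prior $we^{j\eta}$, where $w$ is a normalizing constant, and put $U=we^{-1}(2T)^d(2\pi)^{-d/2}$. At points of the cube farther than $a_J$ from its boundary, the nearest point of every $G_j$ is a centroid. The rest of $\mathbb R^d$ contributes $O(wT^{d-1})$ to $A$ and $B$. Writing $\langle\cdot\rangle$ for the average over the cube, as $T\to\infty$,

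$$\frac AU=\big\langle\max_je^{j\eta}e^{1-q_j}\big\rangle+o(1)=1+O(d^{-1/2})+o(1),$$

$$\begin{aligned}\frac BU&=\big\langle\max_{l\ge0}e^{1-q_l}\big\rangle+\sum_{j=1}^J\big(e^{j\eta}-e^{(j-1)\eta}\big)\big\langle\max_{l\ge j}e^{1-q_l}\big\rangle+o(1)\\&=1+J(1-e^{-\eta})+O(d^{-1/2})+o(1).\end{aligned}$$

The constants in $O(d^{-1/2})$ depend only on $J$ and $\rho$. Letting $T$, $d$ and $J$ tend to infinity in this order gives $B/A\to1+\log\rho$. ■

For two classes the largest excess error can be found exactly, in every dimension.

**Theorem 3** *Let $k=2$, and fix $p\ge1$ and the priors. The supremum of $L^{\rm lin}-L^*$ over $f\in\mathcal E$ and over the centroids is $\pi_2(\pi_1-\pi_2)$. In particular, the excess never exceeds $1/8$.*

**Proof.** Put $v=\int\min(f_1,f_2)$. Then $L^*\ge\pi_2v$. By symmetry the nearest centroid rule has error $v/2$, and the rule that always chooses class 1 has error $\pi_2$. Therefore

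$$L^{\rm lin}-L^*\le\min(v/2,\pi_2)-\pi_2v\le\pi_2-2\pi_2^2=\pi_2(\pi_1-\pi_2).$$

For the reverse inequality, let $\|\mu_1-\mu_2\|=1$, let $f$ be the density of $(1-2\pi_2)N_p(0,\sigma^{-2}I)+2\pi_2N_p(0,\sigma^2I)$, and let $\sigma\to\infty$. The rule with $R_2=\{\|x-\mu_2\|<1/2\}$ shows that $L^*\le2\pi_2^2+o(1)$.

Consider now a linear rule. If its boundary passes within distance 2 of $\mu_1$, the wide component of each class is misclassified with probability $1/2+o(1)$. The error is then at least $\pi_2-o(1)$. Otherwise, both centroids lie in the same region at distance at least one from its boundary, and $\int_{R_2}f_1-\int_{R_2}f_2=o(1)$. With $q=\int_{R_2}f_1$, the error is $\pi_1q+\pi_2(1-q)+o(1)\ge\pi_2-o(1)$. Both estimates are uniform over the rules, so $L^{\rm lin}\ge\pi_2-o(1)$. ■

## 4. THE DENSITIES WITH A LINEAR BAYES RULE

In this section $p\ge2$, and $f$ is any continuous and everywhere positive density on $\mathbb R^p$.

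### 4.1 Characterization

Put $V=-\log f$ and $D_\delta(x)=V(x)-V(x-\delta)$. For $h\ge0$, say that $f$ satisfies condition $(\mathrm H_h)$ if for every $\delta\ne0$ there is an affine function $\ell_\delta\not\equiv0$ such that

$$\ell_\delta(x)\,[D_\delta(x)-h]\ge0\quad\text{for all }x. \tag{12}$$

By continuity, (12) implies that $D_\delta\ge h$ wherever $\ell_\delta\ge0$, and that $D_\delta\le h$ wherever $\ell_\delta\le0$. The next two results are proved in the appendix.

**Proposition 2** *Suppose $(\mathrm H_h)$ holds for some $h>0$. Then: i) for every line there is a vector $w$ such that $V(x+w)=V(x)+h$ for all $x$ on that line; ii) $(\mathrm H_0)$ holds.*

**Proposition 3** *If $(\mathrm H_0)$ holds, then $f(x)=g[(x-m)^\top\Sigma^{-1}(x-m)]$ for some vector $m$, p.d. matrix $\Sigma$ and nonincreasing function $g$.*

**Theorem 4** *Let $p\ge2$, let $f$ be continuous and positive, and fix the priors. The following statements are equivalent.*

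*a) $L^{\rm lin}=L^*$ for every choice of distinct centroids.*

*b) $f(x)=g[(x-m)^\top\Sigma^{-1}(x-m)]$ for some vector $m$, p.d. matrix $\Sigma$ and nonincreasing $g$ of the form*

$$g(t)=e^{-t/2}\omega(t),\qquad\omega\big(t+2\log(\pi_i/\pi_j)\big)=\omega(t)\quad\text{for all }t\ge0,\ i<j. \tag{13}$$

**Proof.** Assume *b)*, and put $Q_i=(x-m-\mu_i)^\top\Sigma^{-1}(x-m-\mu_i)$. By (13), $\pi_ig(Q_i)=\pi_1g[Q_i+2\log(\pi_1/\pi_i)]$. The linear rule that minimizes $Q_i-2\log\pi_i$ is therefore a Bayes rule.

Assume *a)*. Fix $i<j$, $\mu_i=0$ and $\mu_j=\delta$. For affine $\ell\not\equiv0$ put

$$\mathcal L(\ell)=\pi_i\int_{\ell>0}f_i+\pi_j\int_{\ell<0}f_j .$$

This functional is continuous on the unit sphere of the space of affine functions, so it has a minimizer $\ell_\delta$. For any linear rule, some $\ell$ satisfies $R_i\subset\{\ell\le0\}$ and $R_j\subset\{\ell\ge0\}$, a constant $\ell$ serving when a region is empty. Hence

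$$\mathcal L(\ell_\delta)\le L^{\rm lin}=L^*\le\sum_{a<b}\int\min(\pi_af_a,\pi_bf_b). \tag{14}$$

Send the remaining centroids to infinity and away from each other. Only the term $(i,j)$ survives on the right of (14). It follows that $\ell_\delta\,(\pi_jf_j-\pi_if_i)\ge0$ almost everywhere, and by continuity everywhere. This is $(\mathrm H_h)$ with $h=\log(\pi_i/\pi_j)$. By propositions 2 and 3, $f$ is elliptical with a nonincreasing generator $g$.

To obtain (13), use coordinates in which $m=0$ and $\Sigma=I$, and take a pair with $h>0$. Proposition 2 *i)*, applied to the first axis, gives

$$g[(s+w_1)^2+\tau]=e^{-h}g(s^2)\quad\text{for all }s,\qquad\tau=\|w\|^2-w_1^2 .$$

Thus $g(s^2)$ is symmetric about both $0$ and $-w_1$. It is positive and tends to zero, so it is not periodic, and $w_1=0$. Therefore $g(t+\tau)=e^{-h}g(t)$ and $\tau>0$. The ratio $h/\tau=\lim_{t\to\infty}[-\log g(t)]/t$ is the same for all such pairs. Rescaling $\Sigma$ makes it $1/2$, which is (13). ■

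A continuous function on $[0,\infty)$ with several periods extends to $\mathbb R$ with the same periods, and its periods then form a closed group. Theorem 4 therefore splits into three cases.

*i)* If the priors are equal, (13) is void. Among continuous positive densities with second moments, the model of Velilla and Hernández can then be enlarged only by allowing $g$ to have flat stretches.

*ii)* If two nonzero numbers $\log(\pi_i/\pi_j)$ have an irrational ratio, $\omega$ is constant and $f$ is normal. This happens for the priors $(1/2,1/3,1/6)$.

*iii)* Otherwise the numbers $2\log(\pi_i/\pi_j)$ generate a group $\tau\mathbb Z$ with $\tau>0$, and (13) says that $\omega$ has period $\tau$. This happens for $(4/7,2/7,1/7)$, and for any two unequally likely classes.

In cases *ii)* and *iii)*, $f$ lies between two positive multiples of a normal density. Every Student density is thus excluded as soon as the priors differ.

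### 4.2 Consistency of *LDA*

**Theorem 5** *Let $p\ge2$, let $f$ be continuous and positive with finite dispersion matrix $W$, and let the priors be not all equal. Rule (4) is strongly consistent for every choice of distinct centroids if and only if statement b) of theorem 4 holds with $\Sigma=W$. In case iii) this is true of some analytic nonnormal $f\in\mathcal E$.*

**Proof.** By the strong law, the scores (4) converge almost surely to their population versions, which tie only on a null set. Thus $L_n$ converges almost surely to the error of the population rule. If *b)* holds with $\Sigma=W$, that rule minimizes $Q_i-2\log\pi_i$ and is a Bayes rule.

Conversely, consistency implies *a)*, and hence *b)*, with $W=a\Sigma$ for some $a>0$. The population rule separates classes $1$ and $k$ by $\ell=Q_1-Q_k-2a\log\rho$. Its error is at least $\mathcal L(\ell)$, so the argument after (14) applies to this $\ell$ and gives $\pi_1f_1=\pi_kf_k$ on $\{\ell=0\}$. On that hyperplane $Q_k$ takes all large values. Hence $\rho\,g(t+2a\log\rho)=g(t)$ for all large $t$, and (13) forces $a=1$.

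For the last assertion, put $\nu=2\pi/\tau$ and $\alpha=(p/2+1)\arctan(2\nu)$. Take $m=0$, $\Sigma=I$ and

$$g(t)=c\,e^{-t/2}[1+\epsilon\cos(\nu t-\alpha)],\qquad0<\epsilon<(1+4\nu^2)^{-1/2}. \tag{15}$$

This function is positive, has a negative derivative and satisfies (13). The condition $W=I$ amounts to $\int_0^\infty t^{p/2-1}(t-p)g(t)\,dt=0$. For $\operatorname{Re}z>0$,

$$\int_0^\infty t^{p/2-1}(t-p)e^{-zt}\,dt=\Gamma(p/2+1)\,z^{-p/2-1}(1-2z).$$

This vanishes at $z=1/2$. At $z=1/2-i\nu$ it is a real multiple of $ie^{i\alpha}$, so the cosine term of (15) also contributes zero. ■

## 5. FINAL COMMENTS

The robustness of *LDA* across elliptical distributions depends on the classes being equally likely. Under unequal priors, among continuous positive densities with $p\ge2$, exact optimality for all centroids survives only for the normal law and, in case *iii)*, for the periodic modifications (13). Approximate optimality in $\mathcal E$ survives under mild imbalance, or for two classes, to the extent given by theorems 2 and 3. Theorem 1 shows that it can be lost completely otherwise.

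The construction in theorem 1 uses very large $k$, $p$ and $\rho$, and no attempt has been made to minimize them. By (11), any such example needs $\log\rho>1/\varepsilon-2$. The examples in theorem 2 control only the ratio of the two accuracies. The full set of pairs $(L^*,L^{\rm lin})$ attainable for a given $\rho$, or in a given dimension, is not determined here.

Theorem 4 fails for $p=1$, where every log-concave density has intervals as Bayes regions. It makes no claim about densities with zeros or discontinuities.

## 6. APPENDIX

### 6.1 Proof of proposition 2

*Step 1: the normal of the boundary depends only on the direction of $\delta$.* Call $\delta$ *active* if $D_\delta>h$ somewhere. Active vectors form an open set. If $\delta$ is not active and $K$ is the unit ball, then $\int_Kf\le e^h\int_{K+\delta}f$, so all sufficiently long vectors are active.

Let $\delta$ be active. Then $\ell_\delta$ is not a negative constant. It is not a positive constant either, since $f(x-\delta)\ge e^hf(x)$ cannot hold everywhere. So $G=\{\ell_\delta\ge0\}$ is a half-space, with inner unit normal $n$, say. From $\int_{G-\delta}f\ge e^h\int_Gf$ it follows that $n^\top\delta>0$, and hence $V(x+j\delta)\to\infty$ as $j\to\infty$ for every $x$. Every nonzero vector has an active integer multiple, so

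$$\sup_{j\ge1}V(x+j\delta)=\infty\quad\text{for all }x\text{ and all }\delta\ne0. \tag{16}$$

For active $\delta$ and an integer $r\ge2$,

$$D_{r\delta}(x)=\sum_{j=0}^{r-1}D_\delta(x-j\delta)\ge rh>h$$

on a translate of $G$. Hence $\{\ell_{r\delta}\ge0\}$ also has inner normal $n$. Taking $r=2$ shows that $n=n(\delta)$ does not depend on the choice of $\ell_\delta$. Since (12) passes to limits of normalized affine functions, $n(\delta)$ is continuous on the active set.

Two active vectors with a positive rational ratio have a common multiple, and so the same normal. By continuity, $n(\delta)$ depends only on $e=\delta/\|\delta\|$, and defines a continuous map $n(e)$ on the unit sphere. Finally, for long $\delta$, $D_\delta(x)=-D_{-\delta}(x-\delta)\le-h$ on a half-space with inner normal $n(-e)$. That half-space is disjoint from $G$, so $n(-e)=-n(e)$.

*Step 2: proof of i).* Fix $e$, and write $V(u,a)=V(u+ae)$ for $u\perp n(e)$. For any $b$ and $c$,

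$$u\mapsto V(u,c)-V(u,b)-h\quad\text{does not take both signs.} \tag{17}$$

Indeed, if $(c-b)e$ is not active, the function is nonpositive. If it is active, $\ell_{(c-b)e}(u+ce)$ does not depend on $u$.

Fix $b$. By (17), the values of $c$ for which this function is somewhere negative, and those for which it is somewhere positive, form disjoint open sets. The first contains $b$, and the second is nonempty by (16). As $\mathbb R$ is connected, some $c$ is in neither, that is,

$$V(u,c)=V(u,b)+h\quad\text{for all }u. \tag{18}$$

Given a line with direction $v$, the odd continuous function $e\mapsto n(e)^\top v$ has a zero, because $p\ge2$. For that $e$, the line lies in a hyperplane $\{u+be:u\perp n(e)\}$, and (18) gives *i)* with $w=(c-b)e$. This $w$ is not parallel to the line.

Combining (18) with (17) for the pair $(a,c)$ also shows that, for all $e$, $a$ and $b$,

$$u\mapsto V(u,b)-V(u,a)\quad\text{does not take both signs.} \tag{19}$$

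*Step 3: the sublevel sets of $V$ are convex.* Suppose $V(x)>\max[V(x-v),V(x+v)]$, and take $w$ from step 2 for the line $x+\mathbb Rv$. For $y$ on this line, $D_v(y)=D_{v+w}(y+w)-h$. The affine function $t\mapsto\ell_{v+w}(x+tv+w)$ is therefore positive at $0$ and negative at $1$, and so negative for all $t\ge1$. Then $V(x+jv)$ is nonincreasing in $j\ge0$, contradicting (16). The sublevel sets are thus closed and midpoint convex, hence convex.

*Step 4: proof of ii).* Let $\delta=de$ with $d>0$. Suppose $D_\delta(u,a)>0>D_\delta(\tilde u,\tilde a)$ with $a\le\tilde a$. By step 3,

$$V(u,\tilde a)\ge V(u,a)>V(u,a-d),\qquad V(\tilde u,a-d)\ge V(\tilde u,\tilde a-d)>V(\tilde u,\tilde a),$$

which contradicts (19). By (16), $D_\delta$ takes both signs. So there is a number $s$ such that $D_\delta\ge0$ for $a>s$ and $D_\delta\le0$ for $a<s$. This is $(\mathrm H_0)$ with $\ell_\delta=a-s$. ■

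### 6.2 Proof of proposition 3

*Step 1: convexity.* The function $\ell_\delta$ is strictly increasing in the direction $\delta$. Otherwise, $x\mapsto x-\delta$ maps $\{\ell_\delta>0\}$ into itself without decreasing $f$, and $x\mapsto x+\delta$ does the same for $\{\ell_\delta<0\}$. One of these sets contains a small ball, whose successive translates would give $f$ an infinite integral.

It follows that $D_\delta(x)>0>D_\delta(x+\delta)$ is impossible. The sublevel sets of $V$ are thus midpoint convex, hence convex. They have finite volume and, for levels above $\inf V$, nonempty interior. So they are compact.

In steps 2–4, restrict $V$ to an arbitrary two-dimensional affine plane $\Pi$. Fix $t_0>\min_\Pi V$ and put $K_j=\{x\in\Pi:V(x)\le t_0+j\}$ for $j=0,1,\dots$. These convex bodies exhaust $\Pi$. Place the origin of $\Pi$ in $K_0$. Call a direction $e$ in $\Pi$ *regular* if no $K_j$ has a boundary segment parallel to $e$. All but countably many directions are regular.

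*Step 2: parallel chords are nested.* Let $e$ be regular and $d>0$. On a line $t\mapsto x_0+te$, let $[b,a]$ be the nonempty chord cut by some $K_j$, and let $s_d$ be the zero of $\ell_{de}$. If $t>a$ and $t-d\in[b,a]$, then $D_{de}>0$ at $t$. If $t\in[b,a]$ and $t-d<b$, then $D_{de}<0$ at $t$. Hence

$$\min(a,b+d)\le s_d\le\max(a,b+d). \tag{20}$$

On a supporting line one has $a=b$, so $|s_d-s_{\tilde d}|\le d+\tilde d$ for any $d,\tilde d>0$. Such lines occur arbitrarily far away. The lines $\{\ell_{de}=0\}$, $d>0$, therefore have a common direction $e^*$. In the coordinates $x=ue^*+te$, the number $s_d$ does not depend on $u$.

In these coordinates any two chords, of the same or of different $K_j$, are nested intervals. For suppose that chords $[b,a]$ and $[\tilde b,\tilde a]$ have $b<\tilde b$ and $a<\tilde a$. Take $d=a-b+\eta$ with $0<\eta<\tilde a-a$. By (20), the first chord gives $s_d\le a+\eta$ and the second gives $s_d>a+\eta$, a contradiction.

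In particular, all one-point chords have the same coordinate $t$. The points at which lines parallel to $e$ support the bodies $K_j$ thus lie on a single line $I_e$, with direction $e^*$.

*Step 3: the body $\Omega=K_0-K_0$ is an ellipse.* Let $\psi_j(\theta)$ be the support function of $K_j$ at $v(\theta)=(\cos\theta,\sin\theta)$. The support function of $\Omega$ is $\chi(\theta)=\psi_0(\theta)+\psi_0(\theta+\pi)>0$.

If $e=v'(\theta)$ is regular, $\psi_j$ is differentiable at $\theta$ and the point of support is $x_j(\theta)=\psi_jv+\psi_j'v'$. By step 2, the vectors $x_j(\theta)-x_0(\theta)$ and $x_0(\theta)-x_0(\theta+\pi)=\chi v+\chi'v'$ are parallel, that is,

$$(\psi_j-\psi_0)'\chi=(\psi_j-\psi_0)\chi'.$$

The Lipschitz function $(\psi_j-\psi_0)/\chi$ is then a constant $r_j\ge0$. Thus

$$K_j=K_0+r_j\Omega,\qquad r_j\uparrow\infty. \tag{21}$$

For large $j$, the bodies $K_j/r_j$ decrease to $\Omega$. The chords of $\Omega$ parallel to a regular $e$ are therefore also nested. Since $\Omega=-\Omega$, its chords at $u$ and $-u$ are $[b,a]$ and $[-a,-b]$. They have equal length, so they coincide. Hence $\Omega$ is invariant under the reflection $ue^*+te\mapsto ue^*-te$.

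The linear symmetries of $\Omega$ form a compact group, and so preserve an inner product. For that inner product, $e^*\perp e$ and $\Omega$ is invariant under a dense set of orthogonal reflections. After scaling, $\Omega$ is the unit disc.

*Step 4: symmetry in $\Pi$.* In the new metric, $K_0$ has diameter one, and width one in every direction. Given a regular unit vector $e$, choose orthonormal coordinates $(u,t)$ in which $I_e=\{t=0\}$ and the two points of support of $K_0$ are $(0,0)$ and $(1,0)$. By (21), $K_j$ contains the disc of radius $r_j$ about $(1,0)$, and lies in the disc of radius $r_j+1$ about $(0,0)$.

Fix $d>0$ and, for large $j$, put $\eta_j=r_j-(r_j^2-d^2/4)^{1/2}$, so that $\eta_j\to0$. The line $u=r_j+1-\eta_j$ cuts the two discs in chords centred at $t=0$, with half-lengths $d/2$ and $(d^2/4+2\eta_j)^{1/2}$. Its chord in $K_j$ thus tends to $[-d/2,d/2]$, and (20) gives $s_d=d/2$. Hence $V(u,d/2)=V(u,-d/2)$ for all $u$ and $d$.

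So $V|_\Pi$ is symmetric about every $I_e$, and all these lines pass through the barycentre of $K_0$. By continuity, $V|_\Pi$ is symmetric about every line through that point.

*Step 5: symmetry in $\mathbb R^p$.* Fix any direction $e$. By step 4, for each $u\perp e$ the function $t\mapsto V(u+te)$ has a centre of symmetry $c(u)$. The centre is unique because the function tends to infinity. Step 4, applied to planes parallel to $e$, also shows that $c$ is affine on every line, and hence affine.

Thus $V$ is invariant under an affine reflection along every direction. These reflections fix the barycentre $m$ of a sublevel set with nonempty interior, and their linear parts lie in a compact group. They are therefore orthogonal for some inner product $x^\top\Sigma^{-1}y$, and they comprise all its reflections in hyperplanes through $m$. So $f$ is a function of $(x-m)^\top\Sigma^{-1}(x-m)$, and this function is nonincreasing by step 1. ■
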